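# Manipulation versus Service Lifetime in Budgeted Model Auctions with Stochastic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge service buys $K$ models per time slot from $N$ providers until its budget is spent. Each provider draws a fresh, independent cost in $[1/H,1]$ from a fixed unknown distribution, submits one bid per slot, and maximizes its undiscounted total profit. We ask how long the service can last if no provider may gain more than $\gamma$ in total by misreporting against truthful rivals. The benchmark is a buyer who pays true costs. For equal-quality models, large budgets, and fixed $N$ and $K$, we find three regimes. If $\gamma\le H^{-4}$, which includes exact truthfulness, the best competitive ratio is $\Theta(H)$, the order achieved by always paying the maximum price. If $\gamma\ge 3K$, a constant independent of the budget, it is $(1+o(1))K\ln H$ as $H$ grows. If $H^{-1/3}\le\gamma\le1/2$ and a cloud supplies models at the maximum price, it is $\Theta(\log H)+\widetilde\Theta(1/\gamma)$, where the tilde hides powers of $\log(1/\gamma)$. The main tool is a pair of undetectable deviations, which force a provider's profit to be nearly affine in its cost distribution. We also attain the ratio $K\ln H+O(1)$, with a budget-independent gain, when qualities are unknown, lie in a fixed positive range, and are learned from bandit feedback.**

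***Index Terms*—Edge AI, Procurement Auction, Budget Feasibility, Dynamic Incentives, Online Learning.**

## I. Introduction

An edge inference service that rents pre-trained models must buy them repeatedly, and their costs fluctuate. Zhang et al. [1] recently modeled this as a sequence of auctions. Costs are redrawn in each slot from unknown distributions, $K$ models must be hosted in every slot, and the service stops when its budget runs out. They aim for truthfulness, individual rationality, and small regret against a buyer who pays true costs. Their definition of truthfulness concerns the utility of a single slot. We study the same goals for providers who care about their total profit. This raises three difficulties.

**The Budget Is a Common Pool:** Money saved today extends the service, and every provider profits from the extension. Even in a second-price auction, the loser who sets the price has a reason to lower it.

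**The Lifetime Must Be Learned from Bids:** A good mechanism runs longer when costs are low. Its only evidence about costs comes from the parties who profit from a longer run.

**Providers Know More than Their Bids Reveal:** A provider may know its distribution, whereas the buyer sees a sample. Any charge for a bid's effect on the future therefore carries a sampling error that the provider can exploit.

Existing research does not determine what these difficulties cost. Budget-feasible mechanisms and bandit auctions typically take each provider's cost as fixed [2]–[7]. Work on fresh private values uses known distributions [8], discounting [9], [10], or the bids of similar competitors [11], [12]. Section V gives details.

We consider one buyer that receives one bid per provider per slot, in the limit of a large budget. Costs lie in $[1/H,1]$, and $\gamma$ bounds a provider's expected gain from misreporting over the entire run. We make four contributions.

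First, we show that exact truthfulness leaves almost nothing to optimize. For $\gamma\le H^{-4}$, every mechanism has competitive ratio $\Omega(H/K)$, while paying the maximum price has ratio $H$. For fixed $N$, a loss of order $H$ occurs even when all providers have the same low cost.

Second, we show that a constant gain removes this obstacle. For equal qualities, a simple mechanism has ratio $K\ln(NH)+4$ with $\gamma=3K$, the maximum price of three slots. The leading term $K\ln H$ is optimal even if the gain may grow sublinearly with the budget. We attain the same leading term for unknown qualities in a fixed positive range, with a larger constant gain.

Third, we quantify the transition. For equal qualities and with a cloud fallback, a reserve price gives ratio $K\ln(NH)+4+3K/\gamma$. For $H^{-1/3}\le\gamma\le1/2$, every mechanism has ratio $\Omega(1/(K\gamma\ln^3(1/\gamma)))$.

Fourth, we give a lower-bound method for approximately truthful learning that places no structural restriction on payments. As a second application, we show that a long-term capacity constraint rules out sublinear welfare regret once $\gamma$ is below an absolute constant.

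## II. Model and Problem Formulation

### A. System Modeling

We keep the auction layer of [1] for a single edge. Validator selection plays no role here.

**Providers:** There are $N\ge K\ge1$ providers. Let $H\ge4$ and $\ell=1/H$. In slot $t$, provider $n$ privately draws a cost $c_n^t\in[\ell,1]$ from $F_n$, independently across slots and providers. It incurs this cost if selected. The buyer does not know the distributions.

**Mechanisms:** The buyer commits to a possibly randomized mechanism. It *opens* a slot by collecting bids $b_n^t\in[\ell,1]$. It then either *serves* the slot with exactly $K$ models or stops for good. Each provider supplies at most one model per slot. A nonstrategic *cloud* supplies any number at price $1$ each. The *lifetime* $\tau$ is the number of served slots, so at most $\tau+1$ slots are opened.

**Feasibility:** On every bid sequence, transfers must be nonnegative, each winner must receive at least its bid, and total spending must be at most $B$. A final settlement is allowed. Truthful providers therefore never lose money, and $\tau\le HB$.

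**Definition 1 (Truthfulness)** *A mechanism is $\gamma$-truthful if, for every profile $(F_1,\dots,F_N)$, no provider can raise its expected total profit by more than $\gamma$ by deviating from truthful bidding while the others bid truthfully.*

Our upper bounds allow deviations that depend on all distributions, the whole past, and all current costs. Our lower bounds use deviations that depend only on the provider's own distribution, own costs, and private randomness.

### B. Problem Formulation and Main Result

Except in Algorithm 2 and Theorem 3, all models have equal quality, so the buyer's reward is proportional to $\tau$. Let $\mathrm{OPT}$ be $B$ divided by the expected sum of the $K$ smallest costs. By Wald's identity, a buyer who sees and pays true costs has optimal expected lifetime $\mathrm{OPT}+O(1)$.

A family of mechanisms indexed by $B$ has *ratio* $\rho$ if, for every profile, truthful bidding gives $\liminf_{B\to\infty}\mathbb E\tau/\mathrm{OPT}\ge1/\rho$. Let $\rho^*(\gamma)$ be the infimum of the ratios of feasible families that are $\gamma$-truthful for all large $B$.

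**Theorem 1** *There is an absolute constant $C$ such that:*

1. *For $\gamma>0$, $\rho^*(\gamma)\le K\ln(NH)+4+3K/\gamma$.*
2. *$\rho^*(\gamma)\ge K\ln\frac{H}{eK^2\ln H}$, even if $\gamma$ may grow as $o(B)$.*
3. *For $H^{-1/3}\le\gamma\le\frac12$, $\rho^*(\gamma)\ge\frac1{CK\gamma\ln^3(1/\gamma)}$.*
4. *For $0\le\gamma\le H^{-4}$, $\frac{H}{CK}\le\rho^*(\gamma)\le H$.*

*Without the cloud, parts 2–4 still hold, and part 1 holds with the bound $(K\ln(NH)+4)\max\{1,3K/\gamma\}$.*

The four parts follow from Theorems 2, 4, 5, and 6. In the proofs, $O$, $\Omega$, and $o$ refer to $B\to\infty$ with the other parameters fixed. The symbol $\lesssim$ hides absolute constants only.

## III. Online Algorithm Design

### A. Auction with a Logarithmic Bonus

Algorithm 1 pays winners their bids and ends with a bonus for extending the service. The bonus is a Groves-type payment [13] for the objective $A\ln\tau$ minus total cost. When the mean cost per slot is $\mu$, this objective peaks at $\tau=A/\mu$. The buyer can reach that point without knowing $\mu$, by stopping when the winning bids add up to $A$.

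> **Algorithm 1: Logarithmic-Bonus Auction**
>
> **Input:** reserve price $\theta\in[\ell,1]$. Set $\Gamma=K\ln(NH)+3$ and $A=(B-K)/(\Gamma+1/\theta)$.
>
> 1. In slot $t$, add $K$ virtual cloud bids equal to $\theta$. Select the $K$ lowest bids, favoring providers in ties.
> 2. Pay selected providers their bids, and pay $1$ per cloud model.
> 3. Let $W^t$ be the sum of the selected bids, counting virtual ones. Let $W_n^t$ be the same quantity with provider $n$ removed.
> 4. Stop after the first slot $\tau$ with $\sum_{t\le\tau}W^t\ge A$. Define $\tau_n$ in the same way from $W_n^t$.
> 5. Let $z_n=A\ln(\tau/\tau_n)$. If $\sum_nz_n\le A\Gamma$, pay each provider $n$ the bonus $z_n$. Otherwise pay no bonuses.

Since $W_n^t\ge W^t$, we have $\tau_n\le\tau$. The bonuses are thus nonnegative and computable from the collected bids. Spending is at most $(A+K\theta)/\theta+A\Gamma=B$, so the algorithm is feasible. For $\theta=1$ it never uses the cloud.

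### B. Learning Unknown Qualities

Now suppose that selecting provider $n$ reveals an independent reward in $[1,R]$ with unknown mean $r_n$, and that there is no cloud. Write $r(S)=\sum_{n\in S}r_n$, and likewise for costs and bids. Sets $S$ have size $K$. The benchmark reward is $B\beta^*$, where the best reward per unit cost $\beta^*$ solves $\mathbb E\max_S(r(S)-\beta^*c(S))=0$. The ratio now compares expected total reward with $B\beta^*$.

> **Algorithm 2: Logarithmic-Bonus Auction with Learning**
>
> Set $\Gamma=K\ln(NH)+N\ln(6R^2)+3$ and $A=(B-K)/(\Gamma+2)$. Let $\xi$ be uniform on $[1,1+1/\Gamma]$. Define $W_n^t$ as in Algorithm 1 with $\theta=1$.
>
> 1. For $\lfloor A/K\rfloor$ warm-up slots, select providers in rotation and pay $1$ each. Record the mean rewards $\hat r_n$ and the averages $\overline W_n$ of $W_n^t$.
> 2. Let $\hat\beta$ be the root of the warm-up average of $\mathbb E_\xi\max_S(\xi\hat r(S)-\beta b^t(S))$. Restart the slot count.
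> 3. In slot $t$, draw a fresh $\xi^t$ and select a set $S^t$ maximizing $\xi^t\hat r(S)-\hat\beta b^t(S)$. Pay the winners their bids. Put $Y^t=\xi^t\hat r(S^t)$ and $W^t=b^t(S^t)$.
> 4. Stop after the first $\tau$ with $\sum_{t\le\tau}W^t\ge A$. Define $\tau_n$ in the same way from $W_n^t+2R\overline W_n$.
> 5. With $Y=\sum_{t\le\tau}Y^t$, pay the bonuses $z_n=A\ln(Y/(K\tau_n))$ if their sum is at most $A\Gamma$.

Using the cheapest set in Step 2 gives $\hat\beta\ge K/\overline W_n$. Comparing $S^t$ with the cheapest set gives $W^t\le W_n^t+2RK/\hat\beta\le W_n^t+2R\overline W_n$. Hence $Y\ge K\tau\ge K\tau_n$ and $z_n\ge0$. Spending is at most $A+(A+K)+A\Gamma=B$.

## IV. Theoretical Analysis

### A. Guarantees of the Algorithms

We first show that the money set aside for bonuses suffices. Let $\mu=\mathbb EW^t$ and $\mu_n=\mathbb EW_n^t$ in Algorithm 1 under truthful bids.

**Lemma 1** *$\sum_n\ln(\mu_n/\mu)\le K\ln(NH)+2$.*

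*Proof.* By approximation, assume the distributions are continuous. Let $X(s)$ count the providers with cost at most $s$, and let $\pi(s)=\Pr[X(s)<K]$. Let $\pi_n(s)$ be the same probability without provider $n$. Independence gives $(1-F_n)\pi_n\le\pi$. Also,
$$\mu=\int_0^\theta\mathbb E(K-X(s))^+ds\ge\int_0^\theta\pi,\qquad\mu_n-\mu=\int_0^\theta F_n\pi_n.$$

Put $y=\ell/N$, choose $s_0$ with $\pi(s_0)=y$, and let $q_n=F_n(s_0)$. The quantity $(1-q_n)F_n(s)\pi_n(s)$ is at most $q_n\pi(s)$ for $s\le s_0$. For $s>s_0$ it is at most $(1-q_n)\pi_n(s_0)\le y$. Integration gives $(1-q_n)\mu_n\le\mu+y$.

Since $\mu\ge\ell$ and $\mu_n\le H\mu$, it follows that $(1-q_n+q_ny)\mu_n/\mu\le1+2/N$. Multiply over $n$ and use
$$\prod_n(1-q_n+q_ny)=\mathbb E\,y^{X(s_0)}\ge y^{K-1}\pi(s_0)=y^K.\qquad\square$$

**Theorem 2** *Algorithm 1 has ratio $\Gamma+1/\theta$ and is $3K\theta$-truthful for all large $B$.*

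*Proof.* Wald's identity gives $\mathbb E\tau\ge A/\mu\ge(A/B)\mathrm{OPT}$, which proves the ratio. The estimates below are uniform over profiles.

**Step I: Any Strategy.** Let $W_*^t$ be the value of $W^t$ at the true costs. If only provider $n$ misreports, its profit in slot $t$ is at most $W^t-W_*^t$. The event $\{\tau\ge t\}$ is determined before slot $t$, so $\mathbb E\sum_{t\le\tau}W_*^t=\mu\mathbb E\tau$. Its expected total profit is therefore at most
$$\mathbb E[A+K\theta-\mu\tau+A\ln\tau-A\ln\tau_n]\le K\theta+A\ln\frac A\mu-A\,\mathbb E\ln\tau_n.\tag{1}$$
The variable $\tau_n$ depends only on the other providers' costs.

**Step II: Truthful Bidding.** By Hoeffding's inequality, except with probability $e^{-\Omega(B)}$, we have $\tau/\tau_n\le e^{1/N}\mu_n/\mu$ for all $n$. Lemma 1 then shows that the bonuses are paid. Truthful profit is thus $A\,\mathbb E\ln(\tau/\tau_n)-o(1)$.

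Let $Z=\mu\tau/A$. Then $\mathbb EZ\ge1$ and $Z\ge\ell$, and $Z\ge3/4$ except with probability $e^{-\Omega(B)}$. Since $\operatorname{Var}W^t\le K\theta\mu$, Wald's second identity gives
$$\mathbb E\Big(\sum_{t\le\tau}W^t-\mu\tau\Big)^2\le K\theta(A+K).$$
The sum exceeds $A$ by at most $K$, so $A\,\mathbb E(1-Z)^2\le K\theta+o(1)$. Now use
$$-\ln Z\le(1-Z)+(1-Z)^2/Z\tag{2}$$
to obtain $-A\,\mathbb E\ln Z\le\frac43K\theta+o(1)$. Comparing with (1), the gain is at most $\frac73K\theta+o(1)$. $\square$

Buying from $K$ fixed providers at price $1$ is exactly truthful and has ratio $H$. For part 1 of Theorem 1, take $\theta=\min\{1,\gamma/(3K)\}$, and use this trivial mechanism if $\theta<\ell$. Without the cloud, run Algorithm 1 with $\theta=1$ with probability $\min\{1,\gamma/(3K)\}$, and otherwise stop at once.

**Theorem 3** *Algorithm 2 has ratio $K\ln(NH)+N\ln(6R^2)+7$. For all large $B$, it is $\gamma$-truthful for a constant $\gamma$ depending only on $N,K,H,R$.*

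*Proof.* Warm-up profits and $\hat r$ do not depend on bids, so condition on $\hat r$ and consider the main phase. Let $g(\beta)=\mathbb E\max_S(\xi\hat r(S)-\beta c(S))$, with root $\beta^\circ$. Both $\beta^\circ$ and $\hat\beta$ lie in $[1,2RH]$.

Under any strategy, $Y^t-\beta^\circ c^t(S^t)$ has nonpositive mean given the past. The expected true cost of all winners is thus at least $\mathbb EY/\beta^\circ$. As in (1), provider $n$ earns at most
$$K+A\ln(A\beta^\circ)-A\,\mathbb E\ln(K\tau_n),\tag{3}$$
and it cannot affect $\tau_n$.

Now let bids be truthful, and take $\mu,\mu_n$ from Lemma 1 with $\theta=1$. We have $Y\le2RK\tau$, and $W^t$ is at least the sum of the $K$ smallest costs. Concentration therefore gives $Y/(K\tau_n)\le e^{1/N}\,2R(1+2R)\mu_n/\mu$ for all $n$, except with probability $e^{-\Omega(B)}$. On this event the bonuses are paid.

The function in Step 2 has slope at most $-K\ell$. At $\beta^\circ$ it is an average of independent, bounded, centered terms. Hence $\mathbb E(\hat\beta-\beta^\circ)^2=O(1/A)$.

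The maximizing set depends on $(\beta,\xi)$ only through $\beta/\xi$, whose law is Lipschitz in $\beta$ in total variation. Thus $g'$ is Lipschitz. Given the warm-up, let $y$ and $w$ be the means of $Y^t$ and $W^t$. Then
$$y-\beta^\circ w=g(\hat\beta)+g'(\hat\beta)(\beta^\circ-\hat\beta)\ge-O\big((\hat\beta-\beta^\circ)^2\big).$$

The variable $Z=wY/(Ay)$ is bounded away from zero. Wald's identities, applied to $Y^t-(y/w)W^t$, give $\mathbb EZ\ge1$ and $\mathbb E(1-Z)^2=O(1/A)$. By (2), $A\,\mathbb E\ln Y\ge A\ln(A\beta^\circ)-O(1)$. Truthful profit is therefore within $O(1)$ of (3).

Finally, $\hat r\to r$ in probability and $1\le\xi\le1+1/\Gamma$. The expected reward is thus at least $(1-o(1))A\beta^*/(1+1/\Gamma)$, and $(1+1/\Gamma)(\Gamma+2)\le\Gamma+4$. $\square$

### B. What Approximate Truthfulness Forces

Fix a $\gamma$-truthful mechanism, one provider, and the distributions of its truthful rivals. We drop the provider's index. Let $U(F)$ be its expected truthful profit when its distribution, or *type*, is $F$.

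Our deviations ignore all feedback, so we may generate bids for every slot, whether or not it is opened. Let $x_t(s)$ be the probability of winning slot $t$ with bid $s$, given the provider's own earlier bids. The expected total payment depends only on the law of the provider's bid sequence.

Type $F$ can imitate type $F'$ through any coupling $(c,b)$ of the two distributions. This gives
$$U(F)+\gamma\ge U(F')+\mathbb E\sum_t(b^t-c^t)x_t(b^t),\tag{4}$$
and in particular
$$U(F')-U(F)\le\gamma+\mathbb E(c-b)^+\cdot\mathbb E_{F'}(\tau+1).\tag{5}$$

**Test Distributions:** Let $\varphi(y)$ be either $1-y$ or $e^{-y}$, and fix a floor $a\in[\ell,\frac12]$. Put
$$\psi=\max\{a,\varphi\},\qquad\Lambda=\varphi^{-1}(a),\qquad\kappa=\Lambda^2|\varphi'(\Lambda)|.$$
For $0<\lambda<1/\Lambda$, let $F_{a,\lambda}$ be the law of $\psi(V/\lambda)$, with $V$ uniform on $[0,1]$. We always couple these laws through a common $V$. Note that
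$$F_{a,\lambda}=(1-\lambda\Lambda)\delta_a+\lambda\Lambda G,$$
where $G$ does not depend on $\lambda$. Set $F_{a,0}=\delta_a$ and $U(a,\lambda)=U(F_{a,\lambda})$. Define
$$\langle x\rangle=\int_a^1x(s)\varphi^{-1}(s)\,ds,\qquad j(\lambda)=\frac1B\,\mathbb E_{F_{a,\lambda}}\sum_t\langle x_t\rangle.$$
We have $\langle1\rangle\le1$. For $\lambda\le1$, the mean of $F_{a,\lambda}$ is at least $\lambda/2$.

**Lemma 2** *Let $\lambda,\lambda'\in(0,1/\Lambda)$, with $r=\lambda'/\lambda-1$ and $|r|\le1/(2+2\Lambda)$. Let $c=\psi(V/\lambda)$ and $b=\psi(V/\lambda')$. For every measurable $x$ with values in $[0,1]$,*
$$\big|\mathbb E[(b-c)x(b)]-(\lambda'-\lambda)\langle x\rangle\big|\lesssim\lambda r^2\big((1+\Lambda)\langle x\rangle+\kappa\big).$$

*Proof.* The variable $y=V/\lambda'$ has density $\lambda'$. Write
$$b-c=\psi(y)-\psi(y+ry)=-ry\psi'(y)-D(y),$$
where $D\ge0$ by convexity. The first term contributes $\lambda'r\langle x\rangle=(\lambda'-\lambda+\lambda r^2)\langle x\rangle$.

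If $y$ and $y+ry$ are both at least $\Lambda$, then $D(y)=0$. If both are at most $\Lambda$, Taylor's theorem gives $D(y)\le r^2\Lambda y|\varphi'(y)|$, which contributes at most $\lambda'r^2\Lambda\langle x\rangle$. The remaining $y$ form an interval of length at most $2|r|\Lambda$, on which $D(y)\le2e|r|\Lambda|\varphi'(\Lambda)|$. $\square$

**Lemma 3** *For $\lambda_0<\lambda_1$ in a fixed compact subset of $(0,1/\Lambda)$,*
$$U(a,\lambda_0)-U(a,\lambda_1)=B\int_{\lambda_0}^{\lambda_1}j(\lambda)\,d\lambda+O(\sqrt B).$$

*Proof.* For $d=\pm B^{-1/2}$, inequality (4) and Lemma 2 give $U(a,\lambda-d)-U(a,\lambda)\ge dBj(\lambda)-O(1)$. Integrate over $[\lambda_0,\lambda_1]$ and divide by $|d|$. By (5), $U(a,\cdot)$ varies by $O(\sqrt B)$ on an interval of length $|d|$. The two signs of $d$ give the two inequalities. $\square$

Lemma 3 is an approximate envelope formula, in the spirit of [14]. For $2\nu<1/\Lambda$, define
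$$I(\nu)=\int_1^2\big(\tfrac32-z\big)j(\nu z)\,dz.$$
By Lemma 3, $I(\nu)$ measures the failure of $U$ to be affine in the distribution:
$$\frac{U(a,\nu)+U(a,2\nu)}2-\int_1^2U(a,\nu z)\,dz=\nu B\,I(\nu)+o(B).\tag{6}$$

The next lemma is the main step. We construct two deviations that, averaged over types, leave the law of the bids unchanged. No payment rule can deter them on average, and their first-order gains are opposite multiples of $I(\nu)$.

**Lemma 4** *Suppose that $\Pr[\tau\ge hB]\le e^{-\Omega(B)}$, uniformly over the truthful types $F_{a,\lambda}$ with $\lambda\in[\nu,2\nu]$. Then for every $\eta\in(0,\frac12]$,*
$$|I(\nu)|\lesssim\frac{\Lambda h\gamma}\eta+\eta\Big((1+\Lambda)\int_1^2j(\nu z)\,dz+h\kappa\Big)+o(1).$$
*The $o(1)$ is uniform over rivals' distributions and over compact ranges of $\nu$ and $h$ whenever the hypothesis is.*

*Proof.* **Step I: Generating the Bids.** Draw $p$ uniformly from $[0,1]$, and then independent coins $\omega_1,\omega_2,\dots$ with bias $p$. Label the slots independently and form bids as follows.

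- With probability $\nu\Lambda$, draw the bid from $G$.
- With probability $\nu\Lambda$, use the next unused coin. Draw the bid from $G$ if the coin is $1$, and bid $a$ otherwise.
- With the remaining probability, bid $a$.

Given $p$, the bids are i.i.d. with law $F_{a,\nu(1+p)}$.

Let $T=\lceil hB\rceil$, $m=\lceil2\nu\Lambda T\rceil$, and $M=\lceil m/\eta\rceil$. We define a count $k$ in two ways. In the *inside* construction, $k=\omega_1+\dots+\omega_M$. In the *outside* construction, $k$ is the sum of $M$ fresh coins with bias $p$. In both, $k$ is uniform on $\{0,\dots,M\}$. With an independent uniform $\zeta\in[0,1]$, the variable
$$q=\frac{k+\zeta}{M+1}$$
is therefore exactly uniform on $[0,1]$.

**Step II: The Deviations.** Let $\mathcal H_t$ consist of the labels, used coins, and bids before slot $t$. Suppose that $i$ coins have been used, with sum $k_i$. Put $p_t=\Pr[\omega_{i+1}=1\mid\mathcal H_t,q]$. Given $(\mathcal H_t,q)$, the next bid has law $F_{a,\nu(1+p_t)}$.

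A provider of type $F_{a,\nu(1+q)}$ can produce this process online. It samples $V$ conditionally on its current cost and bids $\psi(V/(\nu(1+p_t)))$. It then samples the slot's label and coin from their conditional law given $(\mathcal H_t,q)$ and that bid.

Average the truthfulness constraint over $q$. Since $p$ and $q$ are both uniform, the bid sequence has the same law under this deviation as under truthful bidding. The payments cancel, leaving
$$\mathbb E\sum_t(b^t-c^t)x_t(b^t)\le\gamma.\tag{7}$$

Call slot $t$ *good* if $t\le T$ and $i\le m$. At most $O(B)$ slots can be opened. By the hypothesis and a binomial tail bound, the other slots contribute $o(1)$ to (7) and to $Bj$. Let $S=\sum_{t\text{ good}}\langle x_t\rangle$ and $J(p)=\mathbb E[S\mid p]$. Then $J(p)=Bj(\nu(1+p))-o(1)$.

**Step III: The First-Order Gain.** Apply Lemma 2 in each good slot, with $\lambda=\nu(1+q)$ and $\lambda'=\nu(1+p_t)$. The function $x_t$ is determined by $\mathcal H_t$, and $\mathbb E[p_t\mid\mathcal H_t]=\mathbb E[p\mid\mathcal H_t]$. The main terms therefore sum to
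$$\nu\,\mathbb E[(p-q)S]=\frac\nu{M+1}\Big(\int_0^1\big(p-\tfrac12\big)J(p)\,dp-\mathbb E[(k-Mp)S]\Big).$$

In the outside construction, the last expectation is zero. For the inside construction, note that $S$ depends only on the first $M$ coins and on randomness independent of $p$ and the coins. Differentiating the probability mass function of these coins gives $\mathbb E[(k-Mp)S\mid p]=p(1-p)J'(p)$. Integration by parts yields
$$\mathbb E[(k-Mp)S]=2\int_0^1\big(p-\tfrac12\big)J(p)\,dp.$$
The two constructions thus have opposite main terms, namely $\pm\nu B\,I(\nu)/(M+1)+o(1)$.

**Step IV: The Error.** In a good slot, $i\le M/2$, and
$$p_t=\frac{k-k_i}{M-i}\ \text{(inside)},\qquad p_t=\frac{k+k_i+1}{M+i+2}\ \text{(outside)}.$$
Since $|q-k/M|\le1/M$, both formulas give
$$|p_t-q|\lesssim\frac{1+|k_i-ip|+(i/M)|k-Mp|}M.\tag{8}$$

Given $\mathcal H_t$, the law of $p$ is $\mathrm{Beta}(k_i+1,i-k_i+1)$, so $\mathbb E[(k_i-ip)^2\mid\mathcal H_t]\lesssim i+1$. The unseen coins are independent given $p$, so also $\mathbb E[(k-Mp)^2\mid\mathcal H_t]\lesssim M$. Hence, at every good history,
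$$\mathbb E[(p_t-q)^2\mid\mathcal H_t]\lesssim m/M^2.$$

In Lemma 2 we have $|r|\le|p_t-q|$. By (8) and Hoeffding's inequality, the condition on $r$ fails with probability $e^{-\Omega(B)}$, and the error in that slot is then at most $2$. Applying (7) to both constructions gives
$$\frac{\nu B|I(\nu)|}{M+1}\lesssim\gamma+\frac{\nu m}{M^2}\big((1+\Lambda)\mathbb ES+T\kappa\big)+o(1).$$
Multiply by $(M+1)/(\nu B)=2\Lambda h/\eta+o(1)$ and use $m/M\le\eta$. $\square$

### C. Lower Bounds on the Ratio

In the *thin market*, $K-1$ rivals of our provider always have cost $\ell$, and the other rivals always have cost $1$. A served slot that our provider loses costs at least $1$, so it wins at least $\tau-B$ slots. Every served slot costs at least its bid. Wald's identity therefore gives
$$\mathbb E_F(\tau+1)\le(B+1)/\mathbb E_F[c].\tag{9}$$

**Theorem 4** *A feasible $o(B)$-truthful family has ratio $\rho\ge K\ln\frac H{eK^2\ln H}$.*

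*Proof.* We show that $\rho\ge K\ln\frac H{eK\rho}$. This suffices, since we may assume $\rho\le K\ln H$. The inequality is trivial if $\rho>H/K$, so assume otherwise.

In the thin market, a provider with constant cost $s$ wins at least $B\big(\frac1{\rho(s+(K-1)\ell)}-1-o(1)\big)$ slots in expectation. Sum (4) along a fixed grid of constant costs, let $B\to\infty$, and then refine the grid. Since truthful profits are nonnegative,
$$\liminf\frac{U(\delta_\ell)}B\ge\int_{K\ell}^{1/\rho}\Big(\frac1{\rho z}-1\Big)dz\ge\frac1\rho\ln\frac H{eK\rho}.$$
This applies to each of the $K$ cheap providers in the same profile. Their profits sum to at most $B$. $\square$

**Theorem 5** *For $H^{-1/3}\le\gamma\le\frac12$, a feasible $\gamma$-truthful family has ratio $\rho\gtrsim1/(K\gamma\ln^3(1/\gamma))$.*

*Proof.* Since $\rho\ge1$, we may assume that $\gamma$ is below a small absolute constant. Use the thin market with $\varphi(y)=e^{-y}$ and $a=\gamma^3\ge\ell$. Then $\Lambda=3\ln(1/\gamma)$ and $\kappa=\Lambda^2a$.

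**Step I: A Local Inequality.** By (9), $j(\lambda)\le3/\lambda$ for large $B$. The provider's bids in served slots sum to at most $B$, so Hoeffding's inequality verifies the hypothesis of Lemma 4 with $h=4/\nu$.

Take $\eta=\eta_0/\Lambda$. Choose the absolute constant $\eta_0$ so small that the coefficient of $\int_1^2j(\nu z)\,dz$ in Lemma 4 is at most $0.01$. For $\nu\le\nu_1:=1/(4\Lambda)$, we obtain
$$\int_1^2(1.49-z)j(\nu z)\,dz\lesssim\frac{\gamma\Lambda^2}\nu+o(1).\tag{10}$$

**Step II: Summing over Scales.** Fix $\nu_0\le\nu_1/4$. Multiply (10) by $\nu^{-1/2}$ and integrate over $[\nu_0,\nu_1]$. The left side becomes $\int j(\lambda)\lambda^{-1/2}w(\lambda)\,d\lambda$, where
$$w(\lambda)=\int_{[1,2]\cap[\lambda/\nu_1,\lambda/\nu_0]}(1.49-z)z^{-1/2}\,dz.$$

On $[2\nu_0,\nu_1]$, this weight equals $2.98(\sqrt2-1)-\frac23(2\sqrt2-1)>0.015$. On $[\nu_0,2\nu_0]$ it is nonnegative, because the integrand changes sign once, from positive to negative. On $[\nu_1,2\nu_1]$ it is at least $-1$, and there we use $j\le3/\lambda$. Since $j\ge0$,
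$$\int_{2\nu_0}^{4\nu_0}j\lesssim\gamma\Lambda^2+\sqrt{\Lambda\nu_0}+o(1).$$

Cover $[a,\gamma^2]$ by at most $\Lambda$ consecutive intervals of this form. Lemma 3 gives, for large $B$,
$$U(a,a)-U(a,\gamma^2)\lesssim\gamma\Lambda^3B.$$

**Step III: Changing the Floor.** By (5) and (9),
$$U(a,\gamma^2)-U(2a,\gamma^2)\le\gamma+3aB/\gamma^2,\qquad U(2a,\gamma^2)-U(2a,a)\le\gamma.$$
Adding the last three inequalities yields $U(a,a)-U(2a,a)\lesssim\gamma\Lambda^3B$.

Let $L$ be the expected lifetime under $F_{2a,a}$. When type $F_{a,a}$ imitates $F_{2a,a}$, it never bids below cost. It overbids by exactly $a$ unless $V<a\Lambda$. By (4),
$$U(a,a)-U(2a,a)\ge a\big(L-B-a\Lambda(L+1)\big)-\gamma.$$
As $a\Lambda\le1/e$, we conclude that $L\lesssim\gamma\Lambda^3B/a$. The mean of $F_{2a,a}$ is at most $3a$, so $\mathrm{OPT}\ge B/((K+2)a)$ on this profile. $\square$

**Theorem 6** *Let $\gamma\le H^{-4}$. A feasible $\gamma$-truthful family has ratio $\rho\gtrsim H/K$. Moreover, if every provider always has cost $2\ell$, then $\mathbb E\tau\le C_NB$ for large $B$, where $C_N$ depends only on $N$.*

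In the second profile, $\mathrm{OPT}=HB/(2K)$. For $N>K$, a repeated $(K+1)$-th price auction would attain this lifetime if bids were truthful.

*Proof.* **Step I: One Provider against Arbitrary Rivals.** Use $\varphi(y)=1-y$ with the floors $\ell$ and $2\ell$. Let $X$ be the provider's expected number of wins at constant cost $2\ell$. Let $L$ be the supremum of the expected lifetimes under the types $F_{\ell,\lambda}$ with $\lambda\in[\frac12,1]$. We claim that for large $B$, uniformly over the rivals' distributions,
$$X\lesssim B+L.\tag{11}$$

Apply Lemma 4 with $h=2H$ and $\eta=H^{-2}$. Its hypothesis holds because $\tau\le HB$, and we have $j\le2H$. Thus $|I(\nu)|\lesssim\ell$ for both floors and all $\nu\in[\ell^2,\frac12]$. Define
$$\Delta(\lambda)=\frac{U(\ell,\lambda)-U(2\ell,\lambda)}B,\qquad Q(z)=\int_{\ell^2}^{1/2}\Delta(\nu z)\frac{d\nu}\nu.$$
Integrating (6) against $d\nu/\nu$ gives
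$$\Big|\frac{Q(1)+Q(2)}2-\int_1^2Q(z)\,dz\Big|\lesssim\ell.\tag{12}$$

A change of variables shows that
$$Q(z)=Q(1)+\int_1^z\big(\Delta(v/2)-\Delta(\ell^2v)\big)\frac{dv}v.$$
For $v\in[1,2]$, inequality (5) gives $|\Delta(\ell^2v)-\Delta(0)|\lesssim\ell$ and $|\Delta(v/2)|\lesssim\ell(1+L/B)$. Hence $Q(z)$ equals $Q(1)-\Delta(0)\ln z$ up to an error $\lesssim\ell(1+L/B)$. Substituting into (12),
$$\big(\tfrac32\ln2-1\big)\Delta(0)\lesssim\ell(1+L/B).$$
The constant on the left is positive. By (4), $B\Delta(0)\ge\ell X-\gamma$, which proves (11).

**Step II: The Ratio.** In the thin market, (9) gives $L\le4(B+1)$. At constant cost $2\ell$, we then have $\mathbb E\tau\le X+B\lesssim B$, while $\mathrm{OPT}=HB/(K+1)$.

**Step III: Identical Cheap Providers.** Consider profiles in which $i$ providers have constant cost $2\ell$ and the others have types $F_{\ell,\lambda}$, each with its own $\lambda\in[\frac12,1]$. Let $L_i$ be the supremum of their expected lifetimes.

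In each opened slot, all of the latter providers have cost above $\frac12$ with probability at least $4^{-N}$. Such a slot is unserved, or costs at least $\frac12$, or is won by one of the $i$ cheap providers. By (11),
$$4^{-N}L_i\lesssim B+i(B+L_{i-1}),$$
with the last term absent for $i=0$. Induction gives $L_N\le C_NB$. $\square$

### D. Long-Term Capacity Constraints

Lemma 4 uses feasibility only to bound the number of slots. It therefore also applies to long-term capacity constraints, the other kind of constraint in [1].

Consider $T$ slots, each needing one model. There is a cloud with cost $1$ and one provider with costs in $[\frac14,1]$, who may be selected at most $T/2$ times. There is no budget, and transfers need only be bounded for each $T$. Regret is the expected social cost in excess of the hindsight optimum.

**Theorem 7** *There is an absolute constant $\gamma_0>0$ such that no $\gamma_0$-truthful family for this problem has regret $o(T)$ for every cost distribution.*

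*Proof.* Take $\varphi(y)=1-y$, $a=\frac14$, and $\lambda\in[\frac12,1]$, and let $T$ play the role of $B$. The median of $F_{a,\lambda}$ is $s_\lambda=\max\{a,1-\frac1{2\lambda}\}$.

Relative to using only the cloud, the hindsight optimum saves $(1-s_\lambda)T/2+T\,\mathbb E(s_\lambda-c)^+-o(T)$ in expectation. The mechanism saves at most $(1-s_\lambda)T/2+\mathbb E\sum_t(s_\lambda-c^t)x_t(c^t)$. Sublinear regret therefore implies
$$\mathbb E\sum_t|s_\lambda-c^t|\cdot\big|x_t(c^t)-\mathbf 1\{c^t<s_\lambda\}\big|=o(T).$$

The cost has constant density on $(a,1)$, so $j(\lambda)\to\int_a^{s_\lambda}(1-s)\,ds$. This limit is nondecreasing and nonconstant in $\lambda$. By dominated convergence, $I(\frac12)$ tends to a nonzero absolute constant. However, Lemma 4 with $h=2$ and $\eta=\sqrt{\gamma_0}$ gives $|I(\frac12)|\lesssim\sqrt{\gamma_0}+o(1)$. This is a contradiction for small $\gamma_0$. $\square$

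## V. Related Work

**Budgeted Procurement:** Singer [2] introduced budget-feasible mechanisms. Chan and Chen [3] proved logarithmic bounds for sellers who have many units at one fixed cost, and Theorem 4 adapts the standard payment-integral argument behind such lower bounds. Gao et al. [4] combined a budget with bandit learning and critical payments. Zhang et al. [1] extended that setting to stochastic costs, and our question comes from their model. Our results concern total profit and do not address their single-slot notion of truthfulness.

**Incentives in Online Learning:** With fixed private values, truthfulness and bandit regret are studied in [5], [6]. Chen, Feng, and Zhao [7] recently proved a trade-off between regret and manipulation gain for fixed costs, within the class of frozen-payment mechanisms. Our lower bounds allow arbitrary feasible payment rules and hold even when qualities are known.

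With fresh values, Amin, Rostamizadeh, and Syed [9] showed that a seller cannot achieve sublinear revenue regret against a patient buyer. Kanoria and Nazerzadeh [11] learn a bidder's reserve price from competitors' bids. Yin, Agrawal, and Zeevi [12] obtain approximate incentive compatibility for identically distributed agents under quotas. Dai, Golrezaei, and Jaillet [10] achieve $\widetilde O(\sqrt T)$ welfare regret under long-term constraints, in a near-truthful equilibrium of discounting agents. Theorem 7 shows that, for patient agents, sublinear regret is incompatible with a vanishing total gain over truthful bidding.

**Dynamic Mechanism Design:** Our bonuses follow the Groves principle [13], whose dynamic pivot version [8] assumes known distributions. Cole, Gkatzelis, and Goel [15] used a pivot rule for a logarithmic objective in fair division. Testing implementability by deviations under which payments cancel is due to Rochet [16] and Rahman [17]. What we add is the inside and outside sampling constructions, which can be played online and give quantitative bounds at a constant total gain.

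## VI. Discussions

### A. Scope of the Incentive Guarantees

The lower bounds concern truthful play in mechanisms that collect one cost report per slot, as in [1]. They do not cover mechanisms that also ask providers to declare their distributions, or performance at non-truthful equilibria. The upper bounds make truthful bidding an approximate Nash equilibrium for every profile. We do not claim dominant strategies or resistance to collusion.

### B. Remaining Gaps

Parts 1 and 3 of Theorem 1 differ by a factor of order $K^2\ln^3(1/\gamma)$ in their dependence on $\gamma$. For $H^{-4}<\gamma<H^{-1/3}$, monotonicity places the ratio between order $H^{1/3}/(K\ln^3H)$ and $H$. We have not determined its exponent in that range.

## VII. Conclusion

With stochastic costs and patient providers, the lifetime of a budgeted auction depends on a manipulation allowance that does not grow with the budget. For equal qualities and fixed $N$ and $K$, exact truthfulness loses a factor of order $H$, while an allowance equal to the price of three slots reduces the loss to the asymptotically optimal $K\ln H$. With a cloud fallback and $H\ge\gamma^{-3}$, a small allowance $\gamma$ adds a term of order $1/\gamma$, up to logarithmic factors.
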